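\documentclass{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noadjust]{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Tm}{\mathbf{T}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Qm}{\mathbf{Q}}
\newcommand{\vt}{\boldsymbol{t}}
\newcommand{\vp}{\boldsymbol{p}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Ys}{\mathcal{Y}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\form}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prob}{Pr}
\DeclareMathOperator{\kl}{\mathbb{D}}

\title{Rounding Markov Chains with Polylogarithmic Error Amplification in All Commute Times and Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

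\begin{document}
\maketitle

\begin{abstract}
The rows of an irreducible transition matrix on $n$ states are to be replaced by admissible rows, e.g., by $M$-type distributions. Each original row is assumed to be a mixture of admissible rows that agree entrywise within a factor $1+\eta$, where $\eta\log^2 n$ is below an absolute constant. It is proved that one choice of rows preserves the capacities between all pairs of disjoint sets of states, and hence all commute times, within a factor $\exp(O(\eta\log^3 n))$. Neither reversibility nor a mixing condition is required. For $M$-type rows one can take $\eta=2/(Mt_{\min})$, where $t_{\min}$ is the smallest positive transition probability. For log-probabilities rounded to multiples of $1/M$ and then renormalized, one can take $\eta=4/M$. The factor $\log^3 n$ cannot be reduced below order $\log n$. In contrast, preserving all one-way hitting times by rounding each probability up or down can require $M$ to grow as a power of $n$.
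\end{abstract}

\section{Introduction}
This paper asks how much precision a Markov model needs in order to keep its long-run dynamics. The target is an irreducible transition matrix $\Tm$ on $n\ge2$ states, with rows $\vt_i$ and invariant distribution $\mu$. It is to be approximated by a transition matrix $\Pm$ with rows $\vp_i$ in a finite precision format. The basic format is that of \emph{$M$-type} distributions, whose entries are integer multiples of $1/M$.

Markov models are often used to predict how frequently a system moves between two regimes. Let $\tau_A\ge0$ be the first time at which the chain is in the set $A$. For disjoint non-empty sets $A$ and $B$, the long-run number of passages from $A$ to $B$ per step is the \emph{capacity}
\begin{equation}\label{eq:cap}
 \cp_{\Tm}(A,B):=\sum_{i\in A}\sum_j \mu_iT_{ij}\prob_j(\tau_B<\tau_A).
\end{equation}
This is a basic quantity in the theory of metastability~\cite{GL}, and it is the transition rate of transition path theory~\cite{TPT}. Its special cases include the commute times~\cite[Ch.~2]{AF}, the flows across cuts, and the invariant distribution:
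\begin{subequations}\label{eq:special}
\begin{align}
 1/\cp_{\Tm}(\{i\},\{j\})&=\mathbb{E}_i\tau_j+\mathbb{E}_j\tau_i\\
 \cp_{\Tm}(A,A^c)&=\textstyle\sum_{i\in A,\,j\notin A}\mu_iT_{ij}\\
 \cp_{\Tm}(\{i\},\{i\}^c)&=\mu_i(1-T_{ii}).
\end{align}
\end{subequations}
With natural logarithms, we measure the error by
\begin{equation}
 d(\Tm,\Pm):=\max_{A,B}\left|\log\frac{\cp_{\Pm}(A,B)}{\cp_{\Tm}(A,B)}\right|.
\end{equation}

Geiger and B\"ocherer~\cite{GB} gave a greedy algorithm for the $M$-type distribution $\vp$ that minimizes the divergence $\kl(\vt\Vert\vp)$. Applied to each row, it minimizes the divergence rate $\sum_i\mu_i\kl(\vt_i\Vert\vp_i)$. They named hidden Markov models and the rounded log-probabilities of~\cite{TP} as further directions. A small divergence rate, however, does not prevent errors from accumulating along a trajectory. Perturbation bounds control this accumulation through mixing or hitting properties~\cite{Jerrum,Thiede}, or else lose a factor of order $n$~\cite{OC}. They hold for all perturbations, whereas a rounding can be chosen.

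The closest work on chosen perturbations is the spectral sparsification of Eulerian graphs~\cite{Cohen}, in particular by discrepancy methods~\cite{STZ,JSSTZ,LWZ}. There, the degrees are held fixed and the remaining edge weights are arbitrary reals. A rounding must put every weight on a grid, so the degrees, which correspond to the invariant distribution, cannot be held fixed. To our knowledge, no rounding was known to amplify errors only polylogarithmically in the commute times of every chain.

In Sec.~\ref{sec:joint} we show that relative precision $\eta=O(1/\log^2n)$ permits $d(\Tm,\Pm)=O(\eta\log^3n)$. In Sec.~\ref{sec:formats} we apply this to both formats discussed in~\cite{GB}, and we show that the result fails for one-way hitting times. The proof borrows the notion of approximation from~\cite{Cohen}, the analysis of Gaussian elimination by stars from~\cite{KS}, the shortening of walks by random terminals from~\cite{DGGP}, and second-order partial coloring from~\cite{PV,LWZ}. The main new steps are a sensitivity bound for Gaussian elimination (Lemma~\ref{lem:elim}) and the transfer of an estimate on the unrounded states to all capacities (Proposition~\ref{prop:lift}).

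\section{Joint Rounding of the Rows}\label{sec:joint}
Even an optimal divergence rate and an exact invariant distribution together do not control the dynamics.

\begin{example}\label{ex:cycle}
Let $\Tm$ be the simple random walk on a cycle of even length $n\ge4$, and let $M\ge3$ be odd. Let $\Pm$ move clockwise with probability $(M+1)/(2M)$ and counterclockwise otherwise. Then $\Pm$ minimizes the divergence rate among $M$-type matrices, and both invariant distributions are uniform. The commute time between antipodal states is $n^2/2$ under $\Tm$. Since $\Pm$ has drift $1/M$, it is at most $nM$ under $\Pm$. Hence $d(\Tm,\Pm)\ge\log(n/(2M))$.
\end{example}

We call finite sets $\Rs_1,\dots,\Rs_n$ of distributions \emph{$\eta$-admissible} for $\Tm$ if each $\vt_i$ lies in the convex hull of $\Rs_i$ and
\begin{equation}\label{eq:adm}
 p_j\le(1+\eta)p'_j\quad\text{for all }\vp,\vp'\in\Rs_i\text{ and all }i,j.
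\end{equation}
Every matrix with rows in these convex hulls has the transition graph of $\Tm$ and is therefore irreducible.

\begin{theorem}\label{thm:main}
There is an absolute constant $K\ge2$ with the following property. Let $\Tm$ be irreducible on $n\ge2$ states, let $0<\eta\le1/(K\log^2n)$, and let $\Rs_1,\dots,\Rs_n$ be $\eta$-admissible for $\Tm$. Then some matrix $\Pm$ with rows $\vp_i\in\Rs_i$ satisfies
\begin{equation}
 d(\Tm,\Pm)\le K\eta\log^3n.
\end{equation}
\end{theorem}

The proof needs some notation. A real square matrix $J$ is \emph{balanced} if each row sum equals the corresponding column sum. A \emph{flow} is a non-negative, irreducible, balanced matrix $F$ with positive row sums $\pi_x$. Its chain has transition probabilities $F_{xz}/\pi_x$, and its reversed chain, marked by a star, has $F_{zx}/\pi_x$. We define $\cp_F$ by~\eqref{eq:cap} with $F_{ij}$ in place of $\mu_iT_{ij}$. For any square matrix $J$ and real functions $f,g$, put
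\begin{equation}
 \form{f,g}{J}:=\sum_{x,z}J_{xz}f(x)\bigl(g(x)-g(z)\bigr).
\end{equation}
This vanishes for constant $g$. If $J$ is balanced, it also vanishes for constant $f$, and
\begin{multline}\label{eq:sym}
 \form{f,g}{J}+\form{g,f}{J}\\
 =\sum_{x,z}J_{xz}\bigl(f(x)-f(z)\bigr)\bigl(g(x)-g(z)\bigr).
\end{multline}
For a flow, $\Vert f\Vert_F^2:=\form{f,f}{F}$ is the usual Dirichlet energy.

The first ingredient rounds half of a collection of variables. Below, $y$ describes the change of the rows and $\rho$ the resulting relative change of the invariant measure.

\begin{proposition}[Partial Rounding]\label{prop:partial}
Let $F$ be a flow on a set $S$ of $N$ states, let $m\ge N$, and let $0<\eta\le1/400$. For $a=1,\dots,m$, let $x_a\in S$, $\theta_a\in[0,1]$, $w_a\ge0$, and $\Delta_a\in\mathbb{R}^S$ satisfy
\begin{equation}\label{eq:moves}
 \sum_z\Delta_a(z)=0,\qquad |\Delta_a(z)|\le\eta w_aF_{x_az},
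\end{equation}
and let $\sum_{a:x_a=x}w_a\le1$ for every $x$. Then there are $y\in\mathbb{R}^m$ and $\rho\in\mathbb{R}^S$ such that, with
\begin{equation}\label{eq:J}
 J_{xz}:=\rho_xF_{xz}+\sum_{a:x_a=x}y_a\Delta_a(z),
\end{equation}
the following hold for an absolute constant $K_1\ge400$:
\begin{enumerate}
\item $J$ is balanced, and $|\rho_x|\le200\eta$ for all $x$.
\item All $\theta'_a:=\theta_a+y_a/(1+\rho_{x_a})$ lie in $[0,1]$, and at least $m/2$ of them lie in $\{0,1\}$.
\item $|\form{f,g}{J}|\le K_1\eta(1+\log N)^2\Vert f\Vert_F\Vert g\Vert_F$ for all $f,g$.
\end{enumerate}
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{app:partial}.
\end{proof}

To ensure $m\ge N$, we observe the chain only at states whose rows are not yet rounded. An \emph{excursion} from a non-empty set $S$ is a path $\omega=(\omega_0,\dots,\omega_\ell)$, $\ell\ge1$, with both ends in $S$ and its interior outside $S$. For a flow $F$, its weight $W(\omega)$ is $\pi_{\omega_0}$ times the probability of the path. The \emph{trace} $F^S$ has as entry $(x,z)$ the total weight of the excursions from $x$ to $z$. It is a flow with row sums $\pi_x$, and its chain is the original chain observed in $S$. If $\sum_x\pi_x=1$, then $W(\omega)$ is the long-run frequency of $\omega$; see~\cite[Ch.~2]{AF} for background.

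\begin{proposition}[Transfer]\label{prop:lift}
Let $F,F'$ be flows on the same states, with chains $\Qm,\Qm'$ and with weights $W,W'$ for the excursions from $S$. Let $\varepsilon\le1/2$. Assume that $|W'-W|\le\varepsilon W$ and that, for all $f,g$,
\begin{equation}\label{eq:lifthyp}
 |\form{f,g}{F'^S-F^S}|\le\varepsilon\Vert f\Vert_{F^S}\Vert g\Vert_{F^S}.
\end{equation}
Then $d(\Qm,\Qm')\le18\varepsilon$.
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{app:lift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\varepsilon:=K_1\eta(1+\log n)^2$. For large enough $K$ we have $\varepsilon\le1/2$, and hence $\eta\le1/400$. We maintain a matrix $\Qm$ whose row $x$ is a mixture of $s_x$ elements of $\Rs_x$ with positive weights, and we put $k:=\sum_x(s_x-1)$. Initially $\Qm=\Tm$, and $k\le n^2$ by Carath\'eodory's theorem. While $k>0$, we perform the following round.

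Let $S:=\{x:s_x\ge2\}$. At each $x\in S$, form $\lfloor s_x/2\rfloor$ disjoint pairs of mixture components. The total number of pairs satisfies $m\ge|S|$ and $m\ge k/2$. Let pair $a$ belong to state $x_a$ and consist of $\vp^a$ and $\tilde\vp^a$, with weights $w_a\theta_a$ and $w_a(1-\theta_a)$.

Let $\pi$ be the invariant distribution of $\Qm$, and $F_{xz}:=\pi_xQ_{xz}$. Let $h_{lz}$ be the probability that the chain started at $l$ is at $z$ at time $\tau_S$. It depends only on the rows outside $S$, and $F^S_{xz}=\pi_x\sum_lQ_{xl}h_{lz}$. Define
\begin{equation}
 \Delta_a(z):=\pi_{x_a}w_a\sum_l(p^a_l-\tilde p^a_l)h_{lz}.
\end{equation}
By~\eqref{eq:adm}, $|p^a_l-\tilde p^a_l|\le\eta Q_{x_al}$, so~\eqref{eq:moves} holds for the flow $F^S$. Apply Proposition~\ref{prop:partial} to $F^S$, and let $\Qm'$ result from replacing each $\theta_a$ by $\theta'_a$.

The chain $\Qm'$ observed in $S$ has transition probabilities $(F^S+J)_{xz}/(\pi_x(1+\rho_x))$. Since $F^S+J$ is balanced, $\pi_x(1+\rho_x)$ is invariant for this observed chain. It is thus the restriction to $S$ of an invariant measure $\pi'$ of $\Qm'$. The flow $F'_{xz}:=\pi'_xQ'_{xz}$ satisfies $F'^S=F^S+J$. For an excursion of positive weight with first step $(x,l)$,
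\begin{equation}
 \frac{W'(\omega)}{W(\omega)}=1+\rho_x+\sum_{a:x_a=x}y_aw_a\frac{p^a_l-\tilde p^a_l}{Q_{xl}}.
\end{equation}
As $|y_a|\le2$, this differs from one by at most $202\eta\le\varepsilon$. Proposition~\ref{prop:lift} gives $d(\Qm,\Qm')\le18\varepsilon$.

The round removes at least $m/2\ge k/4$ mixture components. After at most $1+7\log n$ rounds we reach $k=0$. The triangle inequality for $d$ completes the proof.
\end{proof}

\section{Finite Precision Formats: Bounds and Limits}\label{sec:formats}
Let $t_{\min}$ be the smallest positive entry of $\Tm$. An \emph{$M$-type rounding} of $\Tm$ is a transition matrix $\Pm$ with $MP_{ij}\in\{\lfloor MT_{ij}\rfloor,\lceil MT_{ij}\rceil\}$. A \emph{logarithmic rounding} has the transition graph of $\Tm$, and its $i$-th row is proportional to $(e^{-c_{ij}/M})_j$ on the support of $\vt_i$, where $c_{ij}$ is $-M\log T_{ij}$ rounded up or down.

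\begin{corollary}\label{cor:formats}
Let $\Tm$ be irreducible on $n\ge2$ states.
\begin{enumerate}
\item If $Mt_{\min}\ge2K\log^2n$, some $M$-type rounding satisfies $d(\Tm,\Pm)\le2K\log^3n/(Mt_{\min})$.
\item If $M\ge4K\log^2n$, some logarithmic rounding satisfies $d(\Tm,\Pm)\le4K\log^3n/M$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\Rs_i$ consist of all roundings of $\vt_i$. In the first case, $M\vt_i$ lies in the intersection of an integer box having sides of length at most one with the hyperplane of coordinate sum $M$. This polytope has integer vertices, so $\vt_i$ is a mixture of $\Rs_i$. Moreover, \eqref{eq:adm} holds with $\eta=2/(Mt_{\min})\ge1/\lfloor Mt_{\min}\rfloor$.

In the second case, $\vt_i$ is a mixture of the unnormalized rounded vectors, which are the corners of a box. It is thus a non-negative combination of the normalized ones, and the coefficients must sum to one. Here \eqref{eq:adm} holds with $\eta=4/M\ge e^{2/M}-1$.
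\end{proof}

Thus, for every irreducible chain and $0<\delta\le1/2$, log-probabilities with $3\log_2\log n+\log_2(1/\delta)+O(1)$ fractional bits suffice for $d(\Tm,\Pm)\le\delta$. By~\eqref{eq:special} and~\eqref{eq:adm}, all commute times are then correct within a factor $e^\delta$, and all invariant probabilities within a factor $e^{\delta+\eta}$. The criterion of~\cite{GB} also stays small, since $\kl(\vt_i\Vert\vp_i)\le\sum_j(T_{ij}-P_{ij})^2/P_{ij}\le\eta^2$.

For $M$-type matrices, some dependence on both $t_{\min}$ and $n$ is necessary.

\begin{example}
If $n=2$ and $T_{12}=T_{21}=t_{\min}$, the capacity between the two states is $t_{\min}/2$. For an irreducible $M$-type matrix it is $P_{12}P_{21}/(P_{12}+P_{21})\ge1/(2M)$.
\end{example}

\begin{example}\label{ex:tree}
Let $\Tm$ descend a complete binary tree of depth $h=\log_2(n+1)-1$ by fair coin tosses and return from each leaf to the root. The capacity between a leaf and the root is the invariant probability of the leaf. Let $M$ be odd, and let $\Pm$ be any $M$-type matrix with the same transition graph. Following the more likely child at each node gives $d(\Tm,\Pm)\ge h\log(1+1/M)$.
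\end{example}

A commute time is the sum of two hitting times. Although all these sums can be preserved, the summands cannot.

\begin{proposition}[One-Way Hitting Times]\label{prop:lower}
There is a constant $\alpha>0$ such that the following holds for infinitely many $n$ and every even $M\ge4$. There is an irreducible $\Tm$ on $n$ states with $t_{\min}\ge1/4$ for which every $M$-type rounding $\Pm$ satisfies
\begin{equation}
 \max_{i\ne j}\left|\log\frac{\mathbb{E}^{\Pm}_i\tau_j}{\mathbb{E}^{\Tm}_i\tau_j}\right|\ge\frac{\alpha n^\alpha}{M}-\log2.
\end{equation}
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{app:lower}.
\end{proof}

\section{Outlook}
Because Theorem~\ref{thm:main} covers arbitrary sets, it also applies to the output of a hidden Markov model with an irreducible hidden chain. Split each hidden state into an entry state, one state for each letter it can emit, and an exit state. The emission and transition distributions then become rows of a single chain. For disjoint sets $A,B$ of letters, the long-run frequency with which the output passes from $A$ to $B$ is three times a capacity of this chain. If the enlarged chain meets the hypotheses of Corollary~\ref{cor:formats}, one rounding approximates all these frequencies within the stated bound.

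Two questions remain open. The best exponent of $\log n$ in Theorem~\ref{thm:main} lies between one (Example~\ref{ex:tree}) and three. Moreover, our proof chooses each row freely, so it does not cover models in which many rows share a parameter, such as dynamic Bayesian networks.

\appendix

\subsection{Proof of Proposition~\ref{prop:partial}}\label{app:partial}
If $N=1$, take $\rho=0$ and $y_a=-\theta_a$. Let $N\ge2$ and $\Lambda:=1+\log N$. We write $|\cdot|$, $\Vert\cdot\Vert$, and $\Vert\cdot\Vert_\HS$ for the Euclidean, operator, and Hilbert--Schmidt norms. We use twice that a linear map whose squared Hilbert--Schmidt norm is at most $b>0$ has squared operator norm at most $\lambda$ on a subspace of codimension less than $b/\lambda$.

\begin{lemma}\label{lem:grad}
Let $F$ be a flow, $H$ a non-empty set of states, and $x\notin H$. Let $g\ge0$ satisfy $\sum_lF_{ul}(g(u)-g(l))\ge0$ for all $u\notin H$. Then
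\begin{equation}
 \sum_lF_{xl}|g(x)-g(l)|\le2g(x)\cp_F(\{x\},H).
\end{equation}
\end{lemma}
\begin{proof}
By the hypothesis at $u=x$, the left-hand side is at most $2\sum_lF_{xl}(g(x)-g(l))^+$. Optional stopping gives $g(l)\ge g(x)\prob_l(\tau_x<\tau_H)$. Hence $(g(x)-g(l))^+\le g(x)\prob_l(\tau_H<\tau_x)$.
\end{proof}

We first show that most directions $y$ have only a small effect on the invariant measure.

\begin{lemma}\label{lem:rho}
There are a subspace $\Ys\subseteq\mathbb{R}^m$ of codimension less than $m/8$ and a linear map $\rho\colon\Ys\to\mathbb{R}^S$ such that, for all $y\in\Ys$, the matrix~\eqref{eq:J} is balanced and $|\rho(y)|\le32\eta|y|$.
\end{lemma}
\begin{proof}
Let $j:=\lceil N/16\rceil$. List the states in the order in which a fixed trajectory first visits them. The first element of a uniformly random $j$-set has expected position $(N+1)/(j+1)\le16$ in this list. Hence some $j$-set $H$ satisfies
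\begin{equation}\label{eq:H}
 \sum_{z,x}\prob^*_z(\tau_x\le\tau_H)\le16N.
\end{equation}

Balance of $J$ means $\pi_z\rho_z-\sum_x\rho_xF_{xz}=\sum_ay_a\Delta_a(z)$ for all $z$. The right-hand side sums to zero, so there is a solution $\rho$, unique up to a constant. The $y$ for which $\rho$ is constant on $H$ form a subspace of codimension at most $j-1<N/16$. On this subspace we choose $\rho=0$ on $H$.

Let $G(x,z)$ be the expected number of visits to $z$ before $\tau_H$, starting from $x$. For $z\notin H$, time reversal gives
\[
 g_z(x):=G(x,z)/\pi_z=G^*(z,x)/\pi_x.
\]
For $x\notin H$ we have $\sum_lF_{xl}(g_z(x)-g_z(l))=1_{\{x=z\}}$, so $\form{\rho,g_z}{F}=\rho_z$. The identity $\form{1,g_z}{J}=0$ therefore reads
\[
 \rho_z=\sum_aE_{za}y_a,\qquad E_{za}:=\sum_l\Delta_a(l)g_z(l).
\]
With $x=x_a$, we obtain from~\eqref{eq:moves} that
\begin{align*}
 |E_{za}|&\le\eta w_a\sum_lF_{xl}|g_z(x)-g_z(l)|\\
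 &\le2\eta w_a\prob^*_z(\tau_x\le\tau_H).
\end{align*}
For $x\notin H$, the last step follows from Lemma~\ref{lem:grad} and $G^*(x,x)=G(x,x)=\pi_x/\cp_F(\{x\},H)$. For $x\in H$, the sum equals $\sum_lG^*(z,l)F_{xl}/\pi_l$, the probability that the reversed chain enters $H$ at $x$.

By~\eqref{eq:H}, $\Vert E\Vert_\HS^2\le64\eta^2N$. Thus $E$ has norm at most $32\eta$ on a subspace of codimension less than $N/16$. Let $\Ys$ be the intersection of the two subspaces.
\end{proof}

In the next lemma, $J$ in~\eqref{eq:J} is regarded as a linear function of the unconstrained vector $u:=(\eta y,\rho)\in\mathbb{R}^{m+N}$.

\begin{lemma}\label{lem:elim}
There are a vector $\beta(u)$ and an $(N-1)\times(N-1)$ matrix $X(u)$, both linear in $u$, with these properties:
\begin{enumerate}
\item[(a)] The map $\beta$ satisfies $\Vert\beta\Vert_\HS^2\le288N\Lambda^2$.
\item[(b)] If $\sum_i\beta(u_i)\beta(u_i)^\top\preceq\lambda I$, then both $\sum_iX(u_i)^\top X(u_i)$ and $\sum_iX(u_i)X(u_i)^\top$ are $\preceq17\Lambda\lambda I$.
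\item[(c)] If $J(u)$ is balanced and $|J(u)|\le\delta F$ entrywise, then
\[
 |\form{f,g}{J(u)}|\le(2\Vert X(u)\Vert+3\Lambda\delta)\Vert f\Vert_F\Vert g\Vert_F.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof, all walks and excursions belong to the reversible flow $\bar F:=(F+F^\top)/2$. The form $\form{\cdot,\cdot}{\bar F}$ is an inner product on functions modulo constants, with norm $\Vert\cdot\Vert_F$.

For $z\in V\subseteq S$, let $\psi^V_z(x)$ be the probability that the walk from $x$ is at $z$ at time $\tau_V$. The harmonic extension $g\mapsto g^V:=\sum_{z\in V}g(z)\psi_z^V$ is an orthogonal projection of rank $|V|-1$, and $\Vert g^V\Vert_F=\Vert g\Vert_{\bar F^V}$. For $x\in V$, define the self-adjoint operator $Z^V_x$ by
\[
 \form{g,Z^V_xg}{\bar F}=\sum_{z\in V}\bar F^V_{xz}(g(x)-g(z))^2.
\]
It follows that
\begin{equation}\label{eq:stars}
 0\preceq Z^V_x\preceq I,\quad \sum_{x\in V}Z^V_x\preceq2I,\quad\sum_{x\in V}\tr Z^V_x\le2|V|.
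\end{equation}

\emph{Step 1: Sets that are hit quickly.} Let $H_j$ consist of the first $j$ states in a uniformly random ordering. The first $\lceil3(N/j)\log N\rceil$ distinct states of a fixed trajectory all avoid $H_j$ with probability at most $N^{-3}$. Summing over starting states and over $j$, we find an ordering for which this event has probability at most $1/N$, for each starting state and each $j$. For this ordering and all $v,j$,
\begin{equation}\label{eq:quick}
 \sum_x\prob_v(\tau_x<\tau_{H_j})\le\frac{3N\log N}{j}+1\le\frac{3N\Lambda}{j}.
\end{equation}

\emph{Step 2: The elimination order.} Put $V_N:=S$. For $r=N,\dots,2$, we choose $v_r\in V_r\setminus H_{\lfloor r/2\rfloor}$ and put $V_{r-1}:=V_r\setminus\{v_r\}$ and $Z_r:=Z^{V_r}_{v_r}$. By induction, $V_{r-1}\supseteq H_{\lfloor r/2\rfloor}$, so~\eqref{eq:quick} gives
\begin{equation}\label{eq:range}
 \sum_x\prob_{v_r}(\tau_x<\tau_{V_{r-1}})\le9N\Lambda/r.
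\end{equation}
There are at least $r/2$ candidates for $v_r$. Put $Y:=\sum_{s>r}Z_s$. By~\eqref{eq:stars}, the average of $\tr Z_r+r\tr(e^YZ_r)/\tr e^Y$ over the candidates is at most $8$. We choose a candidate for which this quantity is at most $8$. The Golden--Thompson inequality $\tr e^{Y+Z}\le\tr(e^Ye^Z)$ and $e^{Z_r}\preceq I+2Z_r$ yield $\tr e^{Y+Z_r}\le(1+16/r)\tr e^Y$. Hence $\tr\exp(\sum_rZ_r)\le N^{17}$, and
\begin{equation}\label{eq:order}
 \tr Z_r\le8,\qquad\sum_rZ_r\preceq17\Lambda I.
\end{equation}

\emph{Step 3: Sensitivity of one elimination step.} For $z\in V_{r-1}$, abbreviate
\[
 \phi_r:=\psi^{V_r}_{v_r},\quad\psi_{rz}:=\psi^{V_r}_z,\quad c_{rz}:=\bar F^{V_r}_{v_rz},
\]
and put $d_r:=\sum_{z\in V_{r-1}}c_{rz}=\Vert\phi_r\Vert_F^2$. For $x\notin V_{r-1}$, let $c^x_{rz}\le c_{rz}$ be the weight of those excursions from $V_r$ that lead from $v_r$ to $z$ and visit $x$. For $x\in V_{r-1}$, put $c^x_{rz}:=0$.

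Let $u$ be a coordinate vector. Then $J(u)$ is supported on a single row $x$, where $|J_{xl}|\le wF_{xl}\le2w\bar F_{xl}$ with $w=w_a$ or $w=1$. We claim that
\begin{equation}\label{eq:sens}
 |\form{\phi_r,\psi_{rz}}{J(u)}|\le4wc^x_{rz}.
\end{equation}
The left-hand side is at most
\[
 2w\phi_r(x)\sum_l\bar F_{xl}|\psi_{rz}(x)-\psi_{rz}(l)|.
\]
This is zero for $x\in V_{r-1}$, and it equals $2wc_{rz}=2wc^x_{rz}$ for $x=v_r$. For $x\notin V_r$, Lemma~\ref{lem:grad} bounds it by
\[
 4w\,\phi_r(x)\cp_{\bar F}(\{x\},V_r)\,\psi_{rz}(x)=4wc^x_{rz}.
\]
To see the equality, cut each excursion at its first visit to $x$. By reversibility, the initial pieces have total weight $\phi_r(x)\cp_{\bar F}(\{x\},V_r)$. The remainder ends at $z$ with probability $\psi_{rz}(x)$. This proves~\eqref{eq:sens}.

For the pairs $(r,z)$ with $c_{rz}>0$, define
\[
 \beta_{rz}(u):=\form{\phi_r,\psi_{rz}}{J(u)}/\sqrt{d_rc_{rz}}.
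\]
For the other pairs, the numerator vanishes by~\eqref{eq:sens} and linearity. For a coordinate vector as above,
\[
 \sum_z\beta_{rz}(u)^2\le16w^2\sum_z\frac{c^x_{rz}}{d_r}\le16w^2\prob_{v_r}(\tau_x<\tau_{V_{r-1}}).
\]
Indeed, for $x\notin V_{r-1}$ the middle sum is the probability that the first excursion from $v_r$ that ends in $V_{r-1}$ visits $x$. The values $w^2$ belonging to one row sum to at most $2$. With~\eqref{eq:range}, we get $\Vert\beta\Vert^2_\HS\le32\sum_{r=2}^N9N\Lambda/r$, which proves (a).

\emph{Step 4: The matrix $X$.} For $s<r$, the function $\phi_r$ vanishes on $V_s$ and $\phi_s$ is harmonic outside $V_s$. Hence $e_r:=\phi_r/\sqrt{d_r}$, $r=2,\dots,N$, is an orthonormal basis. Let $B_{rs}:=\form{e_r,e_s}{J(u)}$, and let $X(u)$ be the part of $B$ with $s\le r$.

If $g=\sum_s\hat g_se_s$, then $\sum_{s\le r}\hat g_se_s=g^{V_r}$. Therefore
\[
 (X\hat g)_r=\form{e_r,g^{V_r}}{J}=\sum_z\beta_{rz}\sqrt{c_{rz}}\,(g(z)-g(v_r)).
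\]
Write $\sqrt{c_{rz}}(g(z)-g(v_r))=\sigma_{rz}^\top\hat g$, so that $\sum_z\sigma_{rz}\sigma_{rz}^\top$ is the matrix of $Z_r$. Row $r$ of $X$ is $\sum_z\beta_{rz}\sigma_{rz}^\top$. For fixed $\hat g$, the linear maps $\beta\mapsto X\hat g$ and $\beta\mapsto X^\top\hat g$ thus have squared Hilbert--Schmidt norms
\[
 \sum_r\hat g^\top Z_r\hat g\qquad\text{and}\qquad\sum_r\hat g_r^2\tr Z_r.
\]
Both are at most $17\Lambda|\hat g|^2$ by~\eqref{eq:order}. Under the hypothesis of (b), every linear map $L$ satisfies $\sum_i|L\beta(u_i)|^2\le\lambda\Vert L\Vert_\HS^2$. This proves (b).

Under the hypothesis of (c), \eqref{eq:sym} gives $\Vert B+B^\top\Vert\le2\delta$. The matrix $B-X+X^\top$ consists of half the diagonal and the whole strict upper triangle of $B+B^\top$. Dyadic splitting writes this triangle as a sum of at most $\lceil\log_2N\rceil$ matrices, each made of submatrices of $B+B^\top$ with disjoint rows and disjoint columns. Hence
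\[
 \Vert B\Vert\le2\Vert X\Vert+\delta+2\delta\lceil\log_2N\rceil\le2\Vert X\Vert+3\Lambda\delta.
\]
A balanced $J$ annihilates constants in both arguments, so (c) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:partial}]
For $y\in\Ys$, put $u(y):=(\eta y,\rho(y))$, so that $|u(y)|\le33\eta|y|$. Let
\[
 \lambda:=8\cdot33^2\cdot288\,\eta^2\Lambda^2,\qquad\gamma:=(136\lambda)^{-1/2}.
\]
By Lemma~\ref{lem:elim}(a), $|\beta(u(y))|^2\le\lambda|y|^2$ on a subspace $\Ys'$ of codimension less than $m/8$ in $\Ys$. Let $D(y)$ be the symmetric block matrix with zero diagonal blocks and off-diagonal blocks $X(u(y))$ and $X(u(y))^\top$. Its largest eigenvalue is $\Vert X(u(y))\Vert$.

Consider the polytope of all $y\in\Ys$ with
\begin{subequations}
\begin{gather}
 |\rho_x(y)|\le200\eta\label{eq:con1}\\
 -\theta_a(1+\rho_{x_a}(y))\le y_a\le(1-\theta_a)(1+\rho_{x_a}(y))\label{eq:con2}
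\end{gather}
\end{subequations}
for all $x$ and $a$. It contains $0$, and its points satisfy $|y_a|\le2$. Thus $|\rho(y)|^2\le4096\eta^2m$, and fewer than $m/8$ of the constraints~\eqref{eq:con1} can be tight. Let $y$ maximize
\begin{equation}
 \Phi(y):=\frac{\Lambda}{m}|y|^2-\log\tr e^{\gamma D(y)}
\end{equation}
over the polytope. Claim 1) holds by construction.

Suppose that fewer than $m/2$ of the constraints~\eqref{eq:con2} are tight. The directions in $\Ys'$ that keep all tight constraints tight form a space of dimension greater than $m-3m/8-m/2=m/8$. Let $(\xi_i)$ be an orthonormal basis of it. By Lemma~\ref{lem:elim}(b), $\sum_iD(\xi_i)^2\preceq17\Lambda\lambda I$. With $\Gamma:=e^{\gamma D(y)}/\tr e^{\gamma D(y)}$, some basis vector $\xi$ therefore satisfies
\[
 \tr(\Gamma D(\xi)^2)\le136\Lambda\lambda/m.
\]
For symmetric $U,U'$, the second derivative of $\tr e^{U+sU'}$ at $s=0$ is at most $\tr(e^UU'^2)$. Indeed, in an eigenbasis of $U$ it equals $\sum_{i,j}(U'_{ij})^2$ times the logarithmic mean of $e^{U_{ii}}$ and $e^{U_{jj}}$, which is at most their arithmetic mean. Consequently,
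\begin{equation}\label{eq:convex}
 \frac{d^2}{ds^2}\Phi(y+s\xi)\Big|_{s=0}\ge\frac{2\Lambda}{m}-\gamma^2\tr(\Gamma D(\xi)^2)\ge\frac{\Lambda}{m}.
\end{equation}
Since $y+s\xi$ is feasible for small $s$ of either sign, this contradicts maximality. Claim 2) follows.

Finally, $\Phi(y)\ge\Phi(0)$ gives $\gamma\Vert X(u(y))\Vert\le4\Lambda+\log(2N)\le5\Lambda$. Thus $\Vert X(u(y))\Vert=O(\eta\Lambda^2)$. Since $|J|\le202\eta F$, Lemma~\ref{lem:elim}(c) yields claim 3).
\end{proof}

\begin{remark}
The argument only uses that $y$ is a local maximum with $\Phi(y)\ge\Phi(0)$. This suggests computing it by hill climbing from $0$ along the directions in~\eqref{eq:convex}. We do not analyze the running time here.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:lift}}\label{app:lift}
Fix $A$ and $B$, and let $\tilde F,\tilde F'$ be the traces of $F,F'$ on $S\cup A\cup B$. Taking this trace does not change the capacity between $A$ and $B$. For an excursion $\omega$ from $S$, let $u_0,\dots,u_r$ be its successive visits to $S\cup A\cup B$. Then $u_1,\dots,u_{r-1}\in A\cup B$. Comparing long-run frequencies shows that
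\begin{equation}\label{eq:cycle}
 \tilde F_{xz}=\sum_\omega W(\omega)\,\#\{s:(u_{s-1},u_s)=(x,z)\},
\end{equation}
and likewise for $\tilde F'$. In particular, $\tilde F'\ge\tilde F/2$.

Let $f$ and $g$ each be constant on $A$ and constant on $B$. Write $f_s:=f(u_s)$ and $q_\omega(f):=\sum_{s=1}^r(f_s-f_{s-1})^2$, so that $\sum_\omega W(\omega)q_\omega(f)=2\Vert f\Vert^2_{\tilde F}$. The interior values $f_1,\dots,f_{r-1}$ take at most two values. Any non-zero difference between them is therefore, up to sign, a single interior increment. Hence $(f_r-f_0)^2\le3q_\omega(f)$, and
\begin{equation}\label{eq:three}
 \Vert f\Vert_{F^S}^2\le3\Vert f\Vert^2_{\tilde F}.
\end{equation}

By~\eqref{eq:cycle}, $\form{f,g}{\tilde F}=\form{f,g}{F^S}+\sum_\omega W(\omega)a_\omega$, where
\[
 a_\omega:=(f_1-f_0)(g_1-g_r)+\sum_{s=2}^r(f_{s-1}-f_1)(g_{s-1}-g_s).
\]
Put $b_\omega:=\sqrt{q_\omega(f)q_\omega(g)}$. In absolute value, the first product is at most $\sqrt2\,b_\omega$, and the term $s=r$ is at most $b_\omega$. A term with $s<r$ vanishes unless step $s$ switches between $A$ and $B$, in which case $|f_{s-1}-f_1|\le|f_s-f_{s-1}|$. These terms together contribute at most $b_\omega$. Thus $|a_\omega|\le4b_\omega$, regardless of the length of $\omega$. Using~\eqref{eq:lifthyp}, \eqref{eq:three}, and the Cauchy--Schwarz inequality, we obtain
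\begin{equation}\label{eq:eleven}
 |\form{f,g}{\tilde F'-\tilde F}|\le(3\varepsilon+8\varepsilon)\Vert f\Vert_{\tilde F}\Vert g\Vert_{\tilde F}.
\end{equation}

Let $C:=\cp_F(A,B)$ and $C':=\cp_{F'}(A,B)$. Let $h$ be the probability of hitting $A$ before $B$ in the chain of $\tilde F$, and let $h^*$ be this probability in the reversed chain of $\tilde F'$. By harmonicity, every $f$ that equals $1$ on $A$ and $0$ on $B$ satisfies
\[
 \form{f,h}{\tilde F}=C,\qquad\form{h^*,f}{\tilde F'}=C'.
\]
For the second identity, note that its left-hand side does not depend on the values of $f$ outside $A\cup B$, and take for $f$ the forward hitting probability of $\tilde F'$. It follows that $\Vert h\Vert^2_{\tilde F}=C$, that $\Vert h^*\Vert^2_{\tilde F}\le2\Vert h^*\Vert^2_{\tilde F'}=2C'$, and that $C'-C=\form{h^*,h}{\tilde F'-\tilde F}$. By~\eqref{eq:eleven},
\[
 \left|\log\frac{C'}{C}\right|\le\frac{|C'-C|}{\sqrt{CC'}}\le11\sqrt2\,\varepsilon\le16\varepsilon.
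\]

It remains to normalize the flows. The total mass of $F$ is the sum of $W(\omega)$ times the length of $\omega$, and likewise for $F'$. The ratio of the two masses thus lies in $[1-\varepsilon,1+\varepsilon]$, which adds at most $2\varepsilon$ to the bound.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
We combine a layered graph with unique paths, in the manner of~\cite{Hesse}, with the determinant bound of~\cite{LSV}. That systems of unique shortest paths can have polynomial discrepancy is known~\cite{Bodwin}. The additional step is to convert path probabilities into hitting times.

Let $\ell\ge2$ be a power of two, $q:=8\ell$, and $L:=\ell q^2$. The \emph{sites} are the $D:=\ell L^2$ pairs $(t,x)$ with $0\le t<\ell$ and $x\in\mathbb{Z}_L^2$. For $x\in\mathbb{Z}_L^2$ and $0\le s<q$, the sites $(t,x+t(s,s^2))$ form a \emph{line} with start $(0,x)$ and terminal $(\ell,x+\ell(s,s^2))$. Let $R$ be the $8D\times D$ incidence matrix of lines and sites.

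\begin{lemma}\label{lem:disc}
There is $\theta\in[0,1]^D$ such that $\Vert R(\theta-z)\Vert_\infty\ge\sqrt\ell/2048$ for every $z\in\{0,1\}^D$ that vanishes wherever $\theta$ does.
\end{lemma}
\begin{proof}
Each site lies on $q$ lines, and two sites share at most one line. Hence $\Vert R^\top R-qI\Vert_\HS^2\le Dq\ell=Dq^2/8$, and at least $k:=D/2$ eigenvalues of $R^\top R$ are at least $q/2=4\ell$. By the Cauchy--Binet formula, the squared $k\times k$ minors of $R$ sum to at least $(4\ell)^k$. There are at most $2^{18k}$ of them, so some submatrix $R_0$ has $|\det R_0|\ge(\sqrt\ell/256)^k$.

For each $z\in\{0,1\}^k$, the set of $\theta\in\mathbb{R}^k$ with $\Vert R_0(\theta-z)\Vert_\infty\le\sqrt\ell/2048$ has volume at most $4^{-k}$. These $2^k$ sets do not cover $[0,1]^k$. Take an uncovered point and extend it by zeros.
\end{proof}

Number the terminals $b_1,\dots,b_J$, where $J:=L^2$, and let $g$ be the integer with $2^g=4(2q)^\ell$. The chain $\Tm$ is built as follows, with one auxiliary state for each fair coin toss in the decision trees described.
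\begin{itemize}
\item At a site $v=(t,x)$, the chain survives with probability $\zeta_v:=\frac12(1+2/M)^{\theta_v}$ and otherwise moves to a state $o_0$. After surviving, it draws $s\in\{0,\dots,q-1\}$ by fair tosses and moves to $(t+1,x+(s,s^2))$.
\item At $b_j$, it tosses up to $gj$ coins. It moves to $o_0$ at the first tail, and to a state $o_j$ if all tosses are heads.
\item It moves deterministically along $o_0,o_1,\dots,o_J$ and then enters a \emph{trap}.
\item It leaves the trap after $r$ consecutive heads and then draws a uniform start $(0,x)$ by fair tosses.
\end{itemize}
Let $n_0$ be the number of states outside the trap. Choose the least $r$ with $2^r\ge2n_02^{g(J+1)}$. A passage through the trap has mean duration $\Theta\ge2^r$. The chain is irreducible and has $t_{\min}\ge1/4$. Its size $n$ does not depend on $M$ and is polynomial in $\ell$. Since $M$ is even, an $M$-type rounding only replaces $\theta$ by a vector $z$ as in Lemma~\ref{lem:disc}.

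Fix a line with parameter $s$, start $a$, and terminal $b_j$. If steps $s_1,\dots,s_\ell$ lead from $a$ to $b_j$, then $\sum_is_i=\ell s$ and $\sum_is_i^2=\ell s^2$ hold modulo $L$, and hence as integers. This forces $s_i=s$ for all $i$. The probability that the chain from $a$ first enters $\{o_0,\dots,o_J\}$ at $o_j$ is therefore
\[
 p_0=2^{-gj}q^{-\ell}\prod_{v\in\text{line}}\zeta_v\ \ge\ 4\cdot2^{-g(j+1)}.
\]
Entry at a later $o_i$ has probability at most $2^{-g(j+1)}\le p_0/4$. So the trap is reached before $o_{j-1}$ with probability in $[p_0,5p_0/4]$. After each passage through the trap, this happens again with probability at most $2^{-g}\le1/4$. The expected number of passages before $\tau_{o_{j-1}}$ thus lies in $[p_0,5p_0/3]$.

Without the trap, the transition graph is acyclic. Hence the expected time spent outside the trap is at most $2n_0\le\Theta p_0/4$, and
\[
 \Theta p_0\le\mathbb{E}^{\Tm}_a\tau_{o_{j-1}}\le2\Theta p_0.
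\]
The same estimate holds for $\Pm$, with $z$ in place of $\theta$. For the line supplied by Lemma~\ref{lem:disc}, we conclude that
\[
 \left|\log\frac{\mathbb{E}^{\Pm}_a\tau_{o_{j-1}}}{\mathbb{E}^{\Tm}_a\tau_{o_{j-1}}}\right|\ge\frac{\sqrt\ell}{2048}\log\Bigl(1+\frac2M\Bigr)-\log2.
\]
The claim follows from $\log(1+2/M)\ge1/M$ and $n=\ell^{O(1)}$.\qed

\begin{thebibliography}{99}

\bibitem{GL} A.~Gaudilli\`ere and C.~Landim, ``A Dirichlet principle for non reversible Markov chains and some recurrence theorems,'' \emph{Probab. Theory Relat. Fields}, vol.~158, 2014.

\bibitem{TPT} P.~Metzner, C.~Sch\"utte, and E.~Vanden-Eijnden, ``Transition path theory for Markov jump processes,'' \emph{Multiscale Model. Simul.}, vol.~7, 2009.

\bibitem{AF} D.~Aldous and J.~A. Fill, \emph{Reversible Markov Chains and Random Walks on Graphs}, unfinished monograph, 2002.

\bibitem{GB} B.~C. Geiger and G.~B\"ocherer, ``Greedy algorithms for optimal distribution approximation,'' arXiv preprint, Jan. 2016.

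\bibitem{TP} S.~Tschiatschek and F.~Pernkopf, ``On Bayesian network classifiers with reduced precision parameters,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~37, no.~4, 2015.

\bibitem{Jerrum} M.~Jerrum, ``On the approximation of one Markov chain by another,'' arXiv:math/0312340.

\bibitem{Thiede} E.~Thiede, B.~Van~Koten, and J.~Weare, ``Sharp entrywise perturbation bounds for Markov chains,'' arXiv:1410.1431.

\bibitem{OC} C.~A. O'Cinneide, ``Entrywise perturbation theory and error analysis for Markov chains,'' \emph{Numer. Math.}, vol.~65, 1993.

\bibitem{Cohen} M.~B. Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~B. Rao, A.~Sidford, and A.~Vladu, ``Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs,'' in \emph{Proc. STOC}, 2017.

\bibitem{STZ} S.~Sachdeva, A.~Thudi, and Y.~Zhao, ``Better sparsifiers for directed Eulerian graphs,'' in \emph{Proc. ICALP}, 2024.

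\bibitem{JSSTZ} A.~Jambulapati, S.~Sachdeva, A.~Sidford, K.~Tian, and Y.~Zhao, ``Eulerian graph sparsification by effective resistance decomposition,'' in \emph{Proc. SODA}, 2025.

\bibitem{LWZ} L.~C. Lau, R.~Wang, and H.~Zhou, ``Spectral sparsification by deterministic discrepancy walk,'' in \emph{Proc. SOSA}, 2025.

\bibitem{KS} R.~Kyng and S.~Sachdeva, ``Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple,'' in \emph{Proc. FOCS}, 2016.

\bibitem{DGGP} D.~Durfee, Y.~Gao, G.~Goranci, and R.~Peng, ``Fully dynamic spectral vertex sparsifiers and applications,'' in \emph{Proc. STOC}, 2019.

\bibitem{PV} L.~Pesenti and A.~Vladu, ``Discrepancy minimization via regularization,'' in \emph{Proc. SODA}, 2023.

\bibitem{Hesse} W.~Hesse, ``Directed graphs requiring large numbers of shortcuts,'' in \emph{Proc. SODA}, 2003.

\bibitem{LSV} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi, ``Discrepancy of set-systems and matrices,'' \emph{European J. Combin.}, vol.~7, 1986.

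\bibitem{Bodwin} G.~Bodwin, C.~Deng, J.~Gao, G.~Hoppenworth, J.~Upadhyay, and C.~Wang, ``The discrepancy of shortest paths,'' in \emph{Proc. ICALP}, 2024.

\end{thebibliography}
\end{document}
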